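\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\G}{\mathfrak G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact parallel sampling of decomposable graphs using random forests on separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov chains on decomposable graphs are hard to parallelize, because each update changes which other updates are legal and how they are scored. We consider posteriors on decomposable graphs with $p$ vertices and cliques of at most $k$ vertices that factorize with the same potential on cliques and separators. First, we show that the sets of edges that can be added together without interacting are the independent sets of a graphic matroid. This gives a rejection-free parallel sampler whose stationary law is exactly the posterior. Second, we prove that it is faster than the sequential single-edge samplers on every data set. If a step examines $m$ vertex pairs on average, in one batch of likelihood evaluations, the relaxation time is at most $37/m$ times that of the Giudici--Green sampler. For $k\le\sqrt p$ this holds for all $m$ up to order $p^{3/2}/k$. For fixed $k$, and batches of up to order $p^2$ evaluations, the gain over the reversible single-edge junction tree sampler is at least of order $p/\sqrt{\log p}$. Similar bounds hold for the autocorrelation time of every function. These gains count batches of likelihood evaluations. Each step also updates independent random forests without using the data, and we do not prove a polylogarithmic time bound for that part.
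\end{abstract}

\section{Introduction}

In Bayesian structure learning, the unknown is the conditional independence graph $G$ of a random vector $Y=(Y_1,\dots,Y_p)$. If $G$ is decomposable, a strong hyper Markov prior lets the parameters be integrated out one clique at a time (Dawid and Lauritzen, 1993). Under the uniform graph prior, a prior that penalizes each edge, or any other structurally Markov prior (Byrne and Dawid, 2015), the posterior is then
\begin{equation}\label{eq:pi}
\pi(G)\propto\frac{\prod_{C}\phi(C)}{\prod_{S}\phi(S)} .
\end{equation}
The products run over the maximal cliques and the separators of $G$. The potential $\phi(A)$ combines a prior factor with the marginal likelihood of $Y_A$, and a sampler sees the data only through $\phi$.

The standard samplers for~\eqref{eq:pi} are sequential. Giudici and Green (1999) flip one random pair of vertices at a time. Green and Thomas (2013) use a junction tree to find legal flips, and Olsson et al.\ (2019) rebuild the tree vertex by vertex. Elmasri (2022) observed that many updates of a junction tree do not interfere with each other, proposed to execute them together, and reported large gains in simulations. That work raises two questions. The first is whether simultaneous updates can be made exact. Its parallel step satisfies only partial balance and does not preserve its stated target (Example~\ref{ex:bias}), and that target weights a graph by its number of latent representations. The second is whether simultaneous updates provably reduce the number of steps needed. We answer both.

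Our first contribution (Secs.~\ref{sec:updates} and~\ref{sec:parallel}) describes all sets of non-interacting edge additions. Each separator $S$ has a multigraph whose nodes are the components of $G-S$, and a set of additions is non-interacting exactly when it is a forest in each of these multigraphs. We use this to update all separators at once by independent random forests. The resulting chain $K$ is reversible with respect to~\eqref{eq:pi}. It has no rejection step and never counts junction trees.

Our second contribution (Sec.~\ref{sec:performance}) compares $K$ with every reversible sampler that changes one edge at a time. Suppose cliques have at most $k\le\sqrt p$ vertices, and let $m$ be the mean number of pairs examined in one step of $K$. For every potential $\phi$, the relaxation times satisfy
\[
\trel(K)\le\frac{37}{m}\,\trel(\text{Giudici--Green})\qquad\text{for all } m\le c\,p^{3/2}/k,
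\]
where $c>0$ is an absolute constant. Thus, up to a constant factor, likelihood evaluations made in batches of size $m$ are as useful as evaluations made one by one. No assumption is made on the data, on vertex degrees, or on how fast either chain mixes. For fixed $k$, we also obtain a gain of order $p/\sqrt{\log p}$ over reversible single-edge junction tree samplers, using larger batches.

Such a gain is not automatic: a whole systematic scan of a Gibbs sampler can have a smaller spectral gap than a single random update (Gaitonde and Mossel, 2024). The closest general result is due to Lee (2024), who showed that jointly resampling $m$ random coordinates improves the gap by a factor of order $m$. This requires a draw from the full conditional law of the block, for which no efficient method is known here. The detectability lemma (Aharonov et al., 2009; Anshu et al., 2016) needs a fixed interaction graph of bounded degree. Exact parallel simulation of sequential chains is available for spin systems under Lipschitz or Dobrushin-type conditions (Feng et al., 2021; Liu and Yin, 2022) and for matchings (Miao and Yin, 2026). Vogels et al.\ (2026) make many flips per step on binary model spaces. In our setting the interactions move with the state, one edge can interact with order $p^2$ others, and legality depends on global connectivity. To our knowledge, no exact parallel sampler with a proved speed-up was known for decomposable graphs.

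\section{Decomposable graphs and junction trees}\label{sec:prelim}

We follow the terminology of Lauritzen (1996). A graph on $\{1,\dots,p\}$ is identified with its edge set, and a \emph{pair} is a set of two vertices. A graph is \emph{decomposable} if it has no chordless cycle of length at least four. Equivalently, it has a \emph{junction tree}: a tree on its maximal cliques in which the cliques containing any given complete set form a subtree. We call the edges of this tree \emph{links}. The \emph{separator} of a link is the intersection of its two cliques, and may be empty. In~\eqref{eq:pi} there is one denominator factor per link.

Fix $2\le k\le p$, and let $\G$ be the set of decomposable graphs whose cliques have at most $k$ vertices. Throughout, $\pi$ is the law~\eqref{eq:pi} on $\G$, for an arbitrary positive function $\phi$.

For a pair $e$, let $N_G(e)$ be the set of common neighbors of its two ends, and let $G^e$ be $G$ with $e$ flipped. Note that $N_G(e)=N_{G^e}(e)$. We call $e$ \emph{legal} in $G\in\G$ if $G^e\in\G$. The following criteria are known (Frydenberg and Lauritzen, 1989; Giudici and Green, 1999; Deshpande et al., 2001).

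\begin{lemma}\label{lem:flip}
Let $G\in\G$, $e=uv$ and $S=N_G(e)$.
\begin{enumerate}
\item[(a)] If $e\in G$, then $e$ is legal if and only if $S$ is complete.
\item[(b)] If $e\notin G$, then $S$ is complete, and $e$ is legal if and only if $|S|\le k-2$ and $u,v$ lie in different components of $G-S$. In that case
\begin{equation}\label{eq:w}
\frac{\pi(G+e)}{\pi(G)}=w(e,S):=\frac{\phi(S\cup\{u,v\})\,\phi(S)}{\phi(S\cup\{u\})\,\phi(S\cup\{v\})}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A chordless cycle of $G-e$ has $e$ as its only chord in $G$. It is therefore a 4-cycle through two non-adjacent vertices of $S$. Conversely, two such vertices give such a cycle.

(b) Two non-adjacent vertices of $S$ would give a chordless 4-cycle in $G$. The graph $G+e$ has a chordless cycle exactly when $G$ has an induced $u$--$v$ path with at least three edges. Such a path avoids $S$, and a shortest $u$--$v$ path in $G-S$ is such a path. The new complete sets are the subsets of $S\cup e$ that contain $e$.

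For~\eqref{eq:w}, write $\phi(A)=\prod_{B\subseteq A}h(B)$ by M\"obius inversion. A subtree has one more node than it has links, so $\pi(G)\propto\prod_{B\text{ complete}}h(B)$. The product of $h$ over the new complete sets is $w(e,S)$.
\end{proof}

In particular, a legal pair has at most $k-2$ common neighbors. The \emph{support} $\sigma_G(e)$ of a legal pair $e$ is the set of pairs other than $e$ inside $N_G(e)\cup e$. It consists of fewer than $k^2/2$ pairs, all of them edges of $G$, and it is the same in $G$ and $G^e$.

\section{Decomposable graph updates}\label{sec:updates}

Let $H\in\G$ and let $S$ be a set of vertices. Define a multigraph $M_S(H)$ whose nodes are the components of $H-S$. It has one \emph{arc} for each legal non-edge $e$ with $N_H(e)=S$, joining the components that contain the ends of $e$. Every legal non-edge is an arc of exactly one of these multigraphs. For a set $X$ of legal non-edges, write $X_S=\{e\in X:N_H(e)=S\}$.

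\begin{theorem}\label{thm:matroid}
Let $H\in\G$ and let $X$ be a set of legal non-edges of $H$. The following are equivalent.
\begin{enumerate}
\item[(i)] $H\cup X\in\G$, and no triangle of $H\cup X$ contains two pairs of $X$.
\item[(ii)] For every $S$, the set $X_S$ is a forest in $M_S(H)$.
\end{enumerate}
If they hold, then $H\cup X'\in\G$ and $N_{H\cup X'}(e)=N_H(e)$ for all $X'\subseteq X$ and $e\in X$, and
\begin{equation}\label{eq:product}
\pi(H\cup X)=\pi(H)\prod_S\prod_{e\in X_S}w(e,S).
\end{equation}
\end{theorem}

Two parallel arcs count as a cycle. The proof is in Supplementary Material (SM) Section~\ref{sm:matroid}. The point of the theorem is that different separators impose no joint constraint, even if they overlap or are nested. A related structure describes the different junction trees of one fixed graph (Thomas and Green, 2009). Here it describes different graphs.

\begin{example}
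For the path $1$--$2$--$3$--$4$ and $k\ge3$, the pair $13$ is the only arc of $M_{\{2\}}$ and $24$ is the only arc of $M_{\{3\}}$. The two can be added independently. For a star with center $v$, the multigraph $M_{\{v\}}$ is the complete graph on the leaves, and any forest on the leaves can be added at once.
\end{example}

\section{Single-move samplers}\label{sec:single}

Inner products and norms are those of $L^2$ of the stationary law. For an irreducible reversible chain $P$ and a function $f\neq0$ of mean zero, put
\[
\tau(f,P)=\frac{2\ip f{(I-P)^{-1}f}}{\|f\|^2}-1,\qquad
\trel(P)=\sup_f\frac{\ip f{(I-P)^{-1}f}}{\|f\|^2}.
\]
The integrated autocorrelation time $\tau(f,P)$ is the number of steps per effective sample of $f$. The relaxation time $\trel(P)$ is the inverse of the spectral gap.

A \emph{single-edge sampler} is an irreducible $\pi$-reversible chain $Q$ on $\G$ that flips at most one pair per step. Put $Q_G(e)=Q(G,G^e)$, which is zero for illegal $e$, and let
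\[
D=2k+2\lceil\log_2p\rceil .
\]
Our comparison uses two parameters of $Q$:
\begin{equation}\label{eq:bl}
b=\max_{G,e}Q_G(e),\qquad
\ell=\max_{G}\ \max_{\substack{s\in G\\ |N_G(s)|\le D}}\ \sum_{e:\,s\in\sigma_G(e)}Q_G(e).
\end{equation}
The \emph{load} $\ell$ bounds the chance that the next flip relies on a given edge with few common neighbors. The parameter $b$ sets the natural time scale. If $q=\pi(e\in G)$, the indicator of $e$ has variance $q(1-q)$ and Dirichlet form at most $b\min(q,1-q)$, so
\begin{equation}\label{eq:lower}
\trel(Q)\ge 1/(2b).
\end{equation}

The \emph{Giudici--Green sampler} picks one of the $N=\binom p2$ pairs uniformly. If the pair is legal, it is flipped with the Metropolis probability.

A \emph{single-edge junction tree sampler} is an irreducible chain on the junction trees of graphs in $\G$. It is reversible with respect to $\pi(G)/\mu(G)$, where $\mu(G)$ is the number of junction trees of $G$. Each step does one of three things, chosen with fixed probabilities:
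\begin{itemize}
\item it picks a maximal clique uniformly and may delete an edge inside it;
\item it picks a link uniformly and may add an edge between its two cliques;
\item it changes the tree without changing the graph.
\end{itemize}
This covers the single-edge sampler of Green and Thomas (2013), with the tree re-randomized at random times.

\section{Parallel sampler}\label{sec:parallel}

Accepting compatible Metropolis proposals independently is not enough for exactness.

\begin{example}\label{ex:bias}
In the parallel sampler of Elmasri (2022, Alg.~2), each graph vertex occupies a subtree of a skeleton tree. A step picks a vertex, and then proposes either to add all neighbors of its subtree or to remove all leaves. Take a path skeleton with $p\ge5$ nodes, a flat prior and no data, so that the target given the skeleton is uniform. Let $T^*$ be the state in which every subtree is the whole path. An addition move for $v$ leads surely to $T^*$ from four states: $T^*$ itself, and the states in which the subtree of $v$ lacks one or both end nodes. Additions have probability $1/2$, so the column of the transition matrix at $T^*$ sums to at least $2$. The uniform law is not invariant.
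\end{example}

\subsection{Local updates}

Let $F$ be a set of \emph{marked} pairs. A marked pair is \emph{active} if it has at most $k-2$ common neighbors in the graph $G\setminus F$ of unmarked edges. Every legal marked pair is active, and flipping marked pairs does not change which pairs are active. A pair $e$ is \emph{free} in $G$ if it is marked and legal, and $\sigma_G(e)$ contains no active pair.

Inactive marks are thus ignored. This prevents an edge that lies in many cliques from blocking all the updates in those cliques.

\begin{proposition}\label{prop:free}
If $e$ is free in $G$, then it is free in $G^e$. Apart from $e$, the graphs $G$ and $G^e$ have the same free edges.
\end{proposition}
\begin{proof}
The first claim holds because the support of $e$ and the set of active pairs are unchanged. Let $s\ne e$ be an edge of $G$. If $s$ is not active, it is free in neither graph. If $s$ is active, then $s\notin\sigma_G(e)$, so no complete set of $G\cup\{e\}$ contains both $e$ and $s$. Flipping $e$ therefore changes neither $N_G(s)$ nor the graph induced on it. By Lemma~\ref{lem:flip}(a), the legality and the support of $s$ are unchanged.
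\end{proof}

\subsection{Posterior probabilities}

For a multigraph with positive arc weights $w_e$, the \emph{forest law} gives each forest a probability proportional to the product of its weights. The \emph{birth--death process} on forests deletes each present arc at rate $1$, and adds each absent arc that closes no cycle at rate $w_e$. It is reversible with respect to the forest law.

\begin{algorithm}[One step of $K$, with parameter $\theta\in(0,1)$]\label{alg}\leavevmode
\begin{enumerate}
\item Mark each pair independently with probability $\theta$.
\item Let $X$ be the set of free edges of the current graph $G$, and put $H=G\setminus X$.
\item In parallel, compute $w(e,N_H(e))$ for all pairs $e$ that are free in $H$.
\item In parallel over $S$, restrict $M_S(H)$ to these pairs. Either redraw $X_S$ from the forest law, or run the birth--death process from $X_S$ for one unit of time.
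\item Return $H\cup X$.
\end{enumerate}
\end{algorithm}

One of the two options in step 4 is fixed in advance. All results hold for both. Marking edges and then resampling is in the spirit of the field dynamics of Chen et al.\ (2021).

\begin{theorem}\label{thm:exact}
For fixed $F$, partition $\G$ into cells according to the graph $H$ of step 2. The cell of $H$ consists of the graphs $H\cup X$, where $X$ is a set of free pairs of $H$ and each $X_S$ is a forest. Under $\pi$ conditioned on this cell, the $X_S$ are independent and follow the forest laws of step 4. If $e$ is free in $G$, then $G$ and $G^e$ lie in the same cell. The chain $K$ is irreducible, positive semidefinite and reversible with respect to $\pi$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:free}, flipping a free pair does not change $H$. The free edges of $G$ can be deleted one at a time in any order, so $H\in\G$ and $H$ has no free edge. Deleting $e\in X$ last shows that $e$ is free in $H$. No triangle of $G$ contains two free edges, since each would lie in the support of the other. By Theorem~\ref{thm:matroid}, each $X_S$ is a forest.

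Conversely, let $X$ be any set of free pairs of $H$ for which each $X_S$ is a forest, and add its pairs one at a time. By Theorem~\ref{thm:matroid}, each pair is legal when added and has the same support as in $H$. It is therefore free at that time, and $H\cup X$ lies in the cell of $H$. The conditional law follows from~\eqref{eq:product}.

Given $F$, step 4 is either the conditional expectation onto the cells or the time-one kernel of a reversible process within them. Both are self-adjoint and positive semidefinite in $L^2(\pi)$. The law of $F$ does not depend on $G$, so their average $K$ has the same properties. Finally, the event $F=\{e\}$ makes any legal flip possible. Every non-empty graph in $\G$ has a legal edge at a simplicial vertex, so the empty graph is reachable from every state.
\end{proof}

\subsection{Computational considerations}\label{sec:cost}

Only step 3 uses the data. It needs at most four values of $\phi$ per marked pair, and all of them can be requested at once. The mean number of marked pairs is $m=\theta N$.

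Exact forest draws are not needed, because the birth--death process relaxes in unit time.

\begin{proposition}\label{prop:gap}
For every multigraph and all positive weights, the birth--death process on forests has spectral gap at least $1$.
\end{proposition}

Rapid mixing of exchange walks on forests is known from the theory of log-concave polynomials (Anari et al., 2021). SM Section~\ref{sm:gap} gives a short proof of the form we need, by the Bochner method of Boudou et al.\ (2006).

With polynomially many processors and unit-cost real arithmetic, steps 1, 2 and 5 take polylogarithmic time, and so does each jump of the birth--death process. They involve only common neighborhoods, connected components and weighted choices. The jumps can be run independently on the biconnected blocks of the multigraphs. A block with $R+1$ nodes makes at most $R$ more additions than deletions, and its number of deletions is dominated by a Poisson variable of mean $R$. If $R+1$ is the size of the largest block, step 4 therefore takes expected time $(R+\log p)\,\mathrm{polylog}(p)$. In the worst case $R$ is of order $p$. In stationarity, however, the expected total number of jumps is $2\E|X|\le2\theta kp$, since a graph in $\G$ has fewer than $kp$ edges.

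\section{Performance of the new sampler}\label{sec:performance}

\subsection{The general case}

\begin{theorem}\label{thm:main}
Let $\pi$ be any law of the form~\eqref{eq:pi} on $\G$, and let $Q$ be any single-edge sampler for it, with $b$ and $\ell$ as in~\eqref{eq:bl}. Let $0<\theta\le1/(4k^2)$, and put
\[
\kappa=\frac b\theta+\theta k^2\ell .
\]
Then every function $f$ of mean zero satisfies
\begin{equation}\label{eq:main}
\ip f{(I-K)^{-1}f}\le2\|f\|^2+32\,\kappa\,\ip f{(I-Q)^{-1}f}.
\end{equation}
In particular,
\[
\trel(K)\le2+32\,\kappa\,\trel(Q),\qquad \tau(f,K)\le3+32\,\kappa\,\{1+\tau(f,Q)\}.
\]
\end{theorem}

The proof, in SM Section~\ref{sm:main}, distributes the probability flow of $Q$ over the random cells of Theorem~\ref{thm:exact}. The term $b/\theta$ is the cost of using only marked pairs. The term $\theta k^2\ell$ is the cost of flips that are blocked together by one marked edge. The argument does not require different updates to commute, which is why it tolerates interactions that depend on the state.

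Since $b,\ell\le1$, the choice $\theta=1/(4k^2)$ gives a relaxation time within a factor $O(k^2)$ of every single-edge sampler, however well informed its proposals are. For the standard samplers the gain is large.

\subsection{The Giudici--Green sampler}

Let $\Lambda$ be the largest rate per sweep at which this sampler adds edges at one vertex:
\[
\Lambda=\max_{G,u}\ \sum_{v:\ uv\notin G,\ uv\text{ legal}}\min\{1,w(uv,N_G(uv))\}.
\]
Whatever the data, $\Lambda<p$.

\begin{corollary}\label{cor:gg}
Let $Q$ be the Giudici--Green sampler for $\pi$. If
\[
m=\theta N\le\frac{N}{4k(\sqrt\Lambda+D)},
\]
then
\[
\trel(K)\le\frac{37}m\,\trel(Q),\qquad \tau(f,K)\le3+\frac{36}m\{1+\tau(f,Q)\}.
\]
\end{corollary}

For $k\le\sqrt p$, every data set thus allows $m$ of order $p^{3/2}/k$. If $k$ and $\Lambda$ are bounded, $m$ can be of order $p^2/\log p$, which is almost a full sweep per step.

The dependence on $m$ is sharp. An unmarked pair does not change, so $\trel(K)\ge1/\theta=N/m$. When $k=2$ and $\phi\equiv1$, the matrix $N(Q-I)$ is the birth--death generator on the complete graph, so $\trel(Q)\le N$ by Proposition~\ref{prop:gap}.

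\subsection{Junction tree samplers}

\begin{corollary}\label{cor:gt}
Let $p\ge2k$, let $Q$ be a single-edge junction tree sampler for $\pi$, and take $\theta^{-1}=4k^22^{k/2}\sqrt D$. Put $\varepsilon=300\,k^32^{k/2}\sqrt D/p$. Then, for every function $f$ of the graph,
\[
\trel(K)\le\varepsilon\,\trel(Q),\qquad \tau(f,K)\le3+\varepsilon\{1+\tau(f,Q)\}.
\]
\end{corollary}

For fixed $k$, we have $\varepsilon=O(\sqrt{\log p}/p)$. Here the batch may contain order $p^2/\sqrt{\log p}$ pairs, so this corollary saves rounds but need not save total work. Both corollaries are proved in SM Section~\ref{sm:cor}.

\section{Discussion}

Simultaneous updates of a decomposable graph can be exact, and they provably replace many sequential steps. Theorem~\ref{thm:matroid} gives the updates a tractable joint law, and Theorem~\ref{thm:main} shows that restricting to non-interacting updates loses little. The comparison lemma behind it, Lemma~\ref{lem:flow}, applies to any finite reversible chain.

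The results have four limits. They are relative: a posterior on which all single-edge samplers are exponentially slow may be slow for $K$ too. They count batches of likelihood evaluations, and the wall-clock gain also depends on the forest updates of Section~\ref{sec:cost}. They require the same potential on cliques and separators, so they do not cover the wider family of Green and Thomas (2018). They also make no comparison with multi-edge samplers.

We do not know whether the exponent $3/2$ can be raised to $2$ for every data set. This would require control of the correlated blocking of flips beyond the Cauchy--Schwarz bound used here.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aharonov, D., Arad, I., Landau, Z. and Vazirani, U. (2009). The detectability lemma and quantum gap amplification. \emph{Proc.\ STOC}.
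\item Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. and Vuong, T.-D. (2021). Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. \emph{Proc.\ STOC}.
\item Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys.\ Rev.\ B} 93.
\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J.\ Funct.\ Anal.} 232.
\item Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. \emph{Ann.\ Statist.} 43.
\item Chen, X., Feng, W., Yin, Y. and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. arXiv:2105.15005.
\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann.\ Statist.} 21.
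\item Deshpande, A., Garofalakis, M. and Jordan, M. I. (2001). Efficient stepwise selection in decomposable models. \emph{Proc.\ UAI}.
\item Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.
\item Feng, W., Hayes, T. P. and Yin, Y. (2021). Distributed Metropolis sampler with optimal parallelism. \emph{Proc.\ SODA}.
\item Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. \emph{Biometrika} 76.
\item Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.
\item Giudici, P. and Green, P. J. (1999). Decomposable graphical Gaussian model determination. \emph{Biometrika} 86.
\item Green, P. J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. \emph{Biometrika} 100.
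\item Green, P. J. and Thomas, A. (2018). A structural Markov property for decomposable graph laws that allows control of clique intersections. \emph{Biometrika} 105.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Lee, H. (2024). Parallelising Glauber dynamics. \emph{Proc.\ APPROX/RANDOM}.
\item Liu, H. and Yin, Y. (2022). Simple parallel algorithms for single-site dynamics. \emph{Proc.\ STOC}.
\item Miao, T. and Yin, Y. (2026). Sampling matchings in near-linear time. arXiv:2609.21936.
\item Olsson, J., Pavlenko, T. and Rios, F. L. (2019). Bayesian learning of weakly structural Markov graph laws using sequential Monte Carlo methods. \emph{Electron.\ J.\ Stat.} 13.
\item Thomas, A. and Green, P. J. (2009). Enumerating the junction trees of a decomposable graph. \emph{J.\ Comput.\ Graph.\ Statist.} 18.
\item Vogels, L., Mohammadi, R., Schoonhoven, M., Yildirim, S. and Birbil, I. (2026). Multiple jump MCMC: a scalable algorithm for Bayesian inference on binary model spaces. arXiv:2603.22573.
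\end{list}}

\newpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Table of notations}
\begin{center}\small
\begin{tabular}{ll}
\hline
$\G$ & decomposable graphs on $p$ vertices with cliques of size at most $k$\\
$G^e$, $N_G(e)$ & $G$ with the pair $e$ flipped; common neighbors of the ends of $e$\\
$\sigma_G(e)$ & pairs other than $e$ inside $N_G(e)\cup e$\\
$M_S(H)$ & multigraph of legal additions with common neighborhood $S$\\
$F$, $\theta$, $m$ & marked pairs; marking probability; $m=\theta N$ with $N=\binom p2$\\
$K$, $Q$ & parallel sampler; sequential sampler\\
$b$, $\ell$, $D$ & largest flip probability; load; $2k+2\lceil\log_2p\rceil$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:matroid}}\label{sm:matroid}

Assume (i), and let $e=uv\in X_S$. No triangle contains two pairs of $X$, so $N_{H\cup X}(e)=S$. This set is complete, so $H\cup X-e\in\G$ by Lemma~\ref{lem:flip}(a). By Lemma~\ref{lem:flip}(b), $S$ separates $u$ from $v$ in $H\cup X-e$. A cycle of $X_S$ through $e$ would give a $u$--$v$ path in this graph avoiding $S$. Hence (ii) holds.

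Now assume (ii). Take $e=uv\in X_S$ and put $H'=H+e\in\G$. We show that the pairs of $X-e$ are legal in $H'$, keep their common neighborhoods, and satisfy (ii) in $H'$.

\begin{itemize}
\item \emph{Common neighborhoods are unchanged.} Let $e'\in X_R$ with $e'\ne e$. It can gain a common neighbor only if, after possibly exchanging $u$ and $v$, we have $e'=uy$ with $vy\in H$. Suppose so. Since $y$ is not adjacent to $u$, we have $y\notin S$. Thus $y$ lies in the component of $H-S$ that contains $v$, which does not contain $u$. Every common neighbor of $u$ and $y$ then lies in $S$, so $R\subseteq S$. Exchanging the roles of $e$ and $e'$ gives $S\subseteq R$. Hence $e$ and $e'$ are parallel arcs of $M_S(H)$, contrary to (ii).

\item \emph{The set $X_S-e$ is still a forest.} Adding $e$ merges the two components of $H-S$ that it joins and changes no other. This contracts one arc of the forest $X_S$.

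\item \emph{For $R\ne S$, the set $X_R$ is still a forest.} It suffices to show that $e$ does not merge two components of $H-R$ that both contain ends of pairs in $X_R$. Suppose it does. Then the distinct components of $u$ and $v$ in $H-R$ contain vertices $x$ and $y$, respectively, each adjacent to all of $R$. A vertex of $S\setminus R$ would connect $u$ and $v$ in $H-R$, so $S\subsetneq R$. Choose $z\in R\setminus S$. Go from $u$ to $x$ within its component, then to $z$, then to $y$, and then to $v$ within its component. This path avoids $S$, contradicting the legality of $e$.
\end{itemize}

A forest has no loops, so each pair of $X-e$ is legal in $H'$ by Lemma~\ref{lem:flip}(b). By induction, the pairs of $X$ can be added in any order, staying in $\G$ and never changing the common neighborhood of a pair in $X$. A triangle containing two pairs of $X$ would give one of them a new common neighbor, so (i) holds. Applying~\eqref{eq:w} at each addition gives~\eqref{eq:product}. \qed

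\section{Proof of Proposition~\ref{prop:gap}}\label{sm:gap}

Let $X$ follow the forest law, and let $A(X)$ be the set of absent arcs that close no cycle. Write $\nabla_eg(X)=g(X+e)-g(X)$. The generator is
\[
Lg(X)=\sum_{e\in A(X)}w_e\nabla_eg(X)-\sum_{e\in X}\nabla_eg(X-e).
\]
For any function $h$,
\begin{equation}\label{eq:mecke}
\E\sum_{e\in X}h(X-e,e)=\E\sum_{e\in A(X)}w_e\,h(X,e).
\end{equation}
Group the arcs of $A(X)$ into classes according to the two trees of $X$ that they join. Write $e\perp e'$ if $e$ and $e'$ are in different classes. This holds exactly when $e\ne e'$ and $X+e+e'$ is a forest.

Expand $(Lg)^2$, and apply~\eqref{eq:mecke} to each sum over present arcs. The diagonal terms of the squared deletion sum give $\E\sum_{e\in A(X)}w_e(\nabla_eg)^2=\ip g{-Lg}$. The terms of the squared addition sum with both arcs in one class give $\E\sum_{B}(\sum_{e\in B}w_e\nabla_eg)^2\ge0$, where $B$ runs over the classes. After symmetrizing in $e$ and $e'$, the remaining terms give
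\[
\E\sum_{e\perp e'}w_ew_{e'}\{\nabla_eg(X+e')-\nabla_eg(X)\}\{\nabla_{e'}g(X+e)-\nabla_{e'}g(X)\}.
\]
The two braces are equal, so this is non-negative. Hence $\|Lg\|^2\ge\ip g{-Lg}$, and every non-zero eigenvalue of $-L$ is at least $1$. The process is irreducible, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sm:main}

\subsection{Comparison through random partitions}

The first lemma is a flow argument in the style of Thomson's principle.

\begin{lemma}\label{lem:flow}
Let $Q$ be an irreducible chain on a finite set, reversible with respect to $\pi$. Let $\Pi$ be the conditional expectation in $L^2(\pi)$ onto the cells of a random partition, and put $\bar K=\E\Pi$. Suppose that each transition $x\ne y$ of $Q$ has a random weight $\omega_{xy}=\omega_{yx}$ of mean one, which vanishes unless $x$ and $y$ lie in the same cell. Suppose also that, for all $x$ and all real numbers $(d_y)$,
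\begin{equation}\label{eq:var}
\Var\Big(\sum_{y\ne x}\omega_{xy}Q(x,y)d_y\Big)\le\lambda\sum_{y\ne x}Q(x,y)d_y^2 .
\end{equation}
Then every $f$ of mean zero satisfies
\[
\ip f{(I-\bar K)^{-1}f}\le\|f\|^2+2\lambda\ip f{(I-Q)^{-1}f}.
\]
\end{lemma}
\begin{proof}
Each transition of $Q$ lies within a cell with positive probability, so $\bar K$ is irreducible. Put $g=(I-Q)^{-1}f$, and define the random function
\[
U(x)=\sum_{y\ne x}\omega_{xy}Q(x,y)\{g(x)-g(y)\}.
\]
Then $\E U(x)=f(x)$. The quantity $\pi(x)\omega_{xy}Q(x,y)\{g(x)-g(y)\}$ is antisymmetric in $x,y$ and vanishes between different cells. Thus $\pi U$ sums to zero on each cell, that is, $\Pi U=0$. By~\eqref{eq:var},
\begin{align*}
\E\|U\|^2&\le\|f\|^2+\lambda\sum_{x,y}\pi(x)Q(x,y)\{g(x)-g(y)\}^2\\
&=\|f\|^2+2\lambda\ip f{(I-Q)^{-1}f}.
\end{align*}
For any function $\psi$, the Cauchy--Schwarz inequality gives
\[
\ip f\psi^2=\big(\E\ip U{(I-\Pi)\psi}\big)^2\le\E\|U\|^2\,\ip\psi{(I-\bar K)\psi}.
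\]
Taking $\psi=(I-\bar K)^{-1}f$ shows that $\ip f{(I-\bar K)^{-1}f}\le\E\|U\|^2$.
\end{proof}

We apply the lemma to the cells of Theorem~\ref{thm:exact}. With exact forest draws, $K=\bar K$. With the birth--death option, the process within a cell is the birth--death process on the disjoint union of the multigraphs. Proposition~\ref{prop:gap} then gives $I-K\succeq(1-\exp(-1))(I-\bar K)$. In both cases $(I-K)^{-1}\preceq2(I-\bar K)^{-1}$ on functions of mean zero. To prove~\eqref{eq:main}, it therefore suffices to construct weights that satisfy~\eqref{eq:var} with $\lambda=8\kappa$.

\subsection{The weights}

Let $e$ be legal in $G$, and let $G^-$ be whichever of $G$ and $G^e$ lacks $e$. Call $s\in\sigma_G(e)$ \emph{narrow} if $|N_{G^-}(s)|<D$, and \emph{wide} otherwise. Let $\nu_e$ be the set of narrow pairs. Each of them is an edge of $G$ with $|N_G(s)|\le D$. Define the events
\begin{align*}
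A_e&=\{e\in F,\ \nu_e\cap F=\emptyset\},\\
B_e&=\{\text{every wide $s$ has at least $k-1$ common neighbors in }G^-\setminus F\}.
\end{align*}
On $A_e\cap B_e$ we have $G\setminus F=G^-\setminus F$, and no pair of the support is active. So $e$ is free, and $G$ and $G^e$ lie in the same cell. Put
\[
\omega_e=\frac{\mathbf 1_{A_e\cap B_e}}{\PP(A_e\cap B_e)},\qquad \xi_e=\frac{\mathbf 1_{A_e}}{\PP(A_e)} .
\]
These depend only on $G^-$ and $e$, so $\omega_e$ is symmetric in the two ends of the transition. We use $\omega_e$ as the weight and $\xi_e$ as an approximation to it.

Since $\theta\le1/(4k^2)$, we have $\theta\le1/16$ and
\begin{equation}\label{eq:small}
(1-\theta)^{-j}\le1+2j\theta\le2\qquad(0\le j\le k^2/2).
\end{equation}
In particular $\PP(A_e)\ge\theta/2$.

For a wide $s$, fix $D$ of its common neighbors in $G^-$. Each of them is lost in $G^-\setminus F$ with probability at most $2\theta\le1/8$, independently of the others. The probability that fewer than $k-1$ remain is at most
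\[
2^D8^{-(D-k)}=2^{3k-2D}\le1/(4p^4).
\]
A union bound gives $\PP(B_e^c)\le1/(8p^2)$. The event $B_e$ is independent of the mark of $e$, so $\eta:=\PP(B_e^c\mid A_e)\le1/(4p^2)$. Consequently,
\begin{equation}\label{eq:approx}
\E(\omega_e-\xi_e)^2=\frac1{\PP(A_e\cap B_e)}-\frac1{\PP(A_e)}=\frac{\eta}{(1-\eta)\PP(A_e)}\le\frac1{\theta p^2}.
\end{equation}

\subsection{The variance bound}

Fix $G$ and real numbers $d_e$. Put $a_e=Q_G(e)d_e$, which is zero for illegal $e$, and $Z_s=\sum_{e:\,s\in\nu_e}|a_e|$. By independence of the marks and~\eqref{eq:small}, the covariances of the $\xi_e$ are as follows.
\begin{itemize}
\item $\Var\xi_e\le2/\theta$.
\item If $e\in\nu_{e'}$ or $e'\in\nu_e$, then $A_e$ and $A_{e'}$ are disjoint, and the covariance is $-1$.
\item For any other $e\ne e'$, the covariance is $(1-\theta)^{-|\nu_e\cap\nu_{e'}|}-1$. This lies between $0$ and $2\theta|\nu_e\cap\nu_{e'}|$.
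\end{itemize}
Therefore
\[
\Var\sum_ea_e\xi_e\le\frac2\theta\sum_ea_e^2+2\sum_s|a_s|Z_s+2\theta\sum_sZ_s^2\le\frac3\theta\sum_ea_e^2+3\theta\sum_sZ_s^2 .
\]
There are at most $p^2/2$ pairs, so~\eqref{eq:approx} and Cauchy--Schwarz give
\[
\E\Big\{\sum_ea_e(\omega_e-\xi_e)\Big\}^2\le\frac1{2\theta}\sum_ea_e^2 .
\]
Combining the last two bounds,
\[
\Var\sum_ea_e\omega_e\le\frac7\theta\sum_ea_e^2+6\theta\sum_sZ_s^2 .
\]
Let $W=\sum_eQ_G(e)d_e^2$. Then $\sum_ea_e^2\le bW$. By Cauchy--Schwarz and the definition of the load,
\[
Z_s^2\le\ell\sum_{e:\,s\in\nu_e}Q_G(e)d_e^2 .
\]
Since $|\nu_e|\le k^2/2$, this gives $\sum_sZ_s^2\le k^2\ell W/2$. The variance is thus at most $(7b/\theta+3\theta k^2\ell)W\le8\kappa W$. This proves~\eqref{eq:var} with $\lambda=8\kappa$, and hence~\eqref{eq:main}. The bounds on $\trel$ and $\tau$ follow from their definitions. \qed

\section{Proof of Corollaries~\ref{cor:gg} and~\ref{cor:gt}}\label{sm:cor}

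\subsection{Corollary~\ref{cor:gg}}

Clearly $b\le1/N$. Let $s$ be an edge with $|N_G(s)|\le D$, and consider the legal pairs $e$ with $s\in\sigma_G(e)$.
\begin{itemize}
\item If $e$ is disjoint from $s$, both of its ends lie in $N_G(s)$. There are at most $D^2/2$ such pairs.
\item If $e$ is an edge sharing an end with $s$, its other end lies in $N_G(s)$. There are at most $2D$ such pairs.
\item The non-edges sharing an end with $s$ have total probability at most $2\Lambda/N$.
\end{itemize}
Since $D\ge4$, we get $\ell\le(D^2+2\Lambda)/N$. The hypothesis on $m$ gives $\theta\le1/(4k^2)$ and $\theta^2k^2(D^2+2\Lambda)\le1/8$. Hence $\kappa\le9/(8m)$ and $32\kappa\le36/m$. By~\eqref{eq:lower}, $\trel(Q)/m\ge1/(2\theta)\ge8$, which absorbs the additive constant in the bound on $\trel(K)$. \qed

\subsection{Corollary~\ref{cor:gt}}

Define a chain $\bar Q$ on $\G$ as follows: draw a uniform junction tree of the current graph, make one step of $Q$, and keep only the graph. This is a single-edge sampler, and its Dirichlet form agrees with that of $Q$ on functions of the graph. We have
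\[
\ip f{(I-Q)^{-1}f}=\sup_\psi\{2\ip f\psi-\ip\psi{(I-Q)\psi}\}.
\]
Restricting $\psi$ to functions of the graph shows that $\tau(f,Q)\ge\tau(f,\bar Q)$ and $\trel(Q)\ge\trel(\bar Q)$. It remains to bound $b$ and $\ell$ for $\bar Q$.

A graph in $\G$ has at least $p/k$ maximal cliques, and so its junction trees have at least $p/(2k)$ links. A legal edge lies in exactly one maximal clique. A non-edge $uv$ can be proposed from at most one link, because the cliques containing $u$ and those containing $v$ form disjoint subtrees. Hence $b\le2k/p$.

Next we bound the mean degree of a maximal clique $C$ in a uniform junction tree. Fix a separator $S\subset C$. The $t$ maximal cliques containing $S$ form a subtree. Deleting the links with separator exactly $S$ splits it into $n\ge2$ pieces, of sizes $t_1,\dots,t_n$. Every way of rejoining these pieces into a tree gives a junction tree in which the new links have separator $S$ (Thomas and Green, 2009). Given the other links, the joining is therefore uniform. The weighted Cayley formula states that
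\[
\sum_{\text{trees on }\{1,\dots,n\}}\ \prod_jt_j^{\deg(j)}=\Big(\prod_jt_j\Big)\Big(\sum_jt_j\Big)^{n-2}.
\]
Differentiating it shows that piece $j$ receives $1+(n-2)t_j/t$ links on average. Its cliques share these equally, so each receives $1/t_j+(n-2)/t\le2$ on average. Summing over $S\subset C$, the mean degree of $C$ is at most $2^{k+1}$.

Now let $s$ be an edge with $|N_G(s)|\le D$. The maximal cliques containing $s$ correspond to those of the decomposable graph induced on $N_G(s)$, so there are at most $D$ of them. A deletion with $s$ in its support requires choosing one of these cliques. If $uv$ is added across a link with separator $S$, then $N_G(uv)=S$, and each pair of the support lies in one of the two cliques of that link. An addition with $s$ in its support therefore requires choosing a link at a clique containing $s$. Thus
\[
\ell\le\frac{Dk}p+D\,2^{k+1}\frac{2k}p\le\frac{2^{k+3}kD}p .
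\]
With the stated $\theta$, we obtain
\[
\kappa\le\frac{(8k^3+2k)2^{k/2}\sqrt D}p\le\frac{9k^32^{k/2}\sqrt D}p .
\]
Finally, $\trel(Q)\ge p/(4k)$ by~\eqref{eq:lower}, which absorbs the additive constant. Theorem~\ref{thm:main}, applied to $\bar Q$, completes the proof. \qed

\end{document}
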